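# Sharp Rates and Constants for Strongly Convex Optimization with Mixed Affine Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Yarmoshik, Nguyen, Rogozin and Gasnikov gave order-optimal bounds on gradient calls, matrix multiplications and communications for smooth strongly convex problems with mixed affine constraints. We show how far these bounds can be improved. Our results concern deterministic linear-span algorithms, unrestricted dimension, and objectives with condition number at least 4.

For one constraint matrix and any positive integer number of multiplications per gradient, we find the optimal linear rate exactly. A new momentum method attains it, and no ordering of the oracle calls does better. For nested constraint matrices, we find the attainable leading constants in the limit of large condition numbers. They are described by an iterated hyperbolic tangent. This gives the joint constants of the local oracles in the mixed problem when communication is free. It also gives those of all oracles in consensus and shared-variable problems when nodes communicate by gossip multiplications. The oracles cannot all be optimal at once, and with $m$ nested levels the unavoidable loss is of order $\sqrt m$.

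## 1. Introduction

The subject of this paper is the problem

$$
\min_{x_1,\dots,x_n,\tilde x}\ \sum_{i=1}^n f_i(x_i,\tilde x)\quad\text{s.t.}\quad \sum_{i=1}^n(A_ix_i-b_i)=0,\quad C_ix_i=c_i,\quad \widetilde C_i\tilde x=\tilde c_i, \tag{P}
$$

in which node $i$ of a connected network holds the data with index $i$. The three groups of equations are called **coupled**, **local** and **shared variable** constraints. Each $f_i$ is smooth and strongly convex, with condition number $\kappa_f$.

Yarmoshik et al. (2026) solve (P) by placing nested Chebyshev iterations inside an accelerated primal-dual method. They bound the number of calls to each oracle and give lower bounds of the same order. Bounds up to constants leave two questions open. Is nesting Chebyshev iterations the best use of the oracles? And can all oracles be used optimally at the same time?

The answers are already visible for one constraint $Bx=b$ with condition number $\kappa_B$. Let $\kappa_f\ge4$, and allow on average $r\in\mathbb N$ multiplications by $B^\top B$ per gradient. We prove that the best factor by which a span algorithm can reduce the distance to the solution, per gradient, is

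$$
\varrho(\tau)=\max\left\{1-\frac1{\sqrt{\kappa_f}},\ \frac{\sqrt{\kappa_f}-\tau}{\sqrt{\kappa_f}+\tau}\right\}\qquad\text{at}\qquad \tau=\tanh\left(r\operatorname{artanh}\frac1{\sqrt{\kappa_B}}\right). \tag{1}
$$

Here $\tau^{-2}$ is the condition number left by $r$ Chebyshev steps. Thus Chebyshev acceleration is exactly optimal, provided that the outer method is chosen correctly. The strict concavity of $\tanh$ forces a trade-off between the two oracles.

**Related Work.**

**Affine constraints.** Optimal orders are known for consensus (Scaman et al., 2017; Kovalev et al., 2020), a single affine constraint (Salim et al., 2022), coupled constraints (Yarmoshik et al., 2024) and mixed constraints (Yarmoshik et al., 2026). Obzherin et al. (2026) treat cross-coupled constraints. Li and Grigas (2026) and Chen and Wei (2026) give further accelerated methods.

The methods for (P) build on Salim et al. (2022). For squared distance $\varepsilon$, their Theorem 2 guarantees about $4.5\sqrt{\kappa_f}\ln\frac1\varepsilon$ gradients and $4.5\sqrt{\kappa_f\kappa_B}\ln\frac1\varepsilon$ multiplications. For large condition numbers, we show that the first constant can be lowered to $1/2$ and no further. At that value, the best second constant is $(\ln3)/4\approx0.275$.

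**Exact rates.** Without constraints, the optimal rate is $1-\kappa_f^{-1/2}$. It is attained by the triple momentum method (Van Scoy et al., 2018), and the lower bound is due to Drori and Taylor (2022). Zhang et al. (2024) and Ozaslan et al. (2025) design distributed and equality-constrained methods by frequency-domain interpolation, a viewpoint that also guided the design of our method. We know of no earlier work that obtains (1).

**Techniques.** Our convergence proof uses the weighted off-by-one inequality of Lessard et al. (2016). Our preconditioner combines constraints multiplicatively, as in accelerated projection methods (Björck and Elfving, 1979). The lower bound starts from Nesterov's chain in the dual space, as in Yarmoshik et al. (2024, 2026). Its new ingredient is to cut the chain wherever the algorithm switches oracles and to modify one mode of each piece. The calculation borrows the even-odd decomposition of a transmission line from circuit theory.

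**Our Contributions.**

- A method with one gradient and one multiplication per iteration that attains (1) for $r=1$, for all smooth strongly convex objectives with $\kappa_f\ge4$. With Chebyshev preconditioning it attains (1) for every $r$.
- A lower bound for deterministic span algorithms that covers any number of nested constraints and any adaptive order of oracle calls.
- The sharp leading constants in Table 1, and an unavoidable loss of order $\sqrt m$ for $m$ nested levels.

**Notation.** Norms are Euclidean, $\operatorname{col}$ stacks blocks, and $K^+$ is the pseudoinverse. We put

$$
\psi_\kappa(t)=\operatorname{artanh}\frac{\tanh t}{\sqrt\kappa},\qquad \Gamma_\alpha(h)=\alpha\tanh\frac h\alpha,\qquad \Lambda=\frac14\ln\frac1\varepsilon .
$$

For $\kappa>1$, the derivative $\psi_\kappa'(t)=\sqrt\kappa/(1+(\kappa-1)\cosh^2t)$ shows that $\psi_\kappa$ is increasing and concave on $[0,\infty)$.

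| Problem | Oracle budgets, divided by $\sqrt{\kappa_f}\,\Lambda$ | Sharp condition |
|---|---|---|
| Consensus (Th. 3.1) | Grad. $\alpha_f$; Comm. $\alpha_W\sqrt{\kappa_W}$ | $\alpha_f>2$, $\ \Gamma_{\alpha_f}(\alpha_W)>1$ |
| Shared variable (Th. 3.1) | Grad. $\alpha_f$; Mat. $\widetilde C$: $\alpha_{\widetilde C}\sqrt{\hat\kappa}$; Comm. $\alpha_W\sqrt{\hat\kappa\kappa_W}$ | $\alpha_f>2$, $\ \Gamma_{\alpha_f}(\Gamma_{\alpha_{\widetilde C}}(\alpha_W))>1$ |
| Coupled and local, free local work (Th. 3.2) | Comm. $\alpha_W\sqrt{\tilde\kappa\kappa_W}$ | $\alpha_W>1$ |
| Mixed, free communication (Th. 3.3) | Grad. $\alpha_f$; Mat. $A$: $\alpha_A\sqrt{\tilde\kappa}$; Mat. $C$: $\alpha_C\sqrt{\tilde\kappa\kappa_C}$; Mat. $\widetilde C$: $\alpha_{\widetilde C}\sqrt{\hat\kappa}$ | $\alpha_f>2$, $\ \Gamma_{\alpha_f}(\min\{\Gamma_{\alpha_A}(\alpha_C),\alpha_{\widetilde C}\})>1$ |

*Table 1. Leading constants for large condition numbers and small $\varepsilon$. The budgets suffice under the stated conditions and fail if one inequality is strictly reversed. Counted communications are multiplications by a gossip matrix. The condition numbers are defined in Section 3.1.*

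**Paper Organization.** Section 2 presents the method and the lower bounds for a general problem with nested constraints. Section 3 transfers them to (P) and its special cases. Section 4 treats many levels, and Section 5 lists what remains open. The main proofs are in the appendices.

## 2. Optimization with Nested Affine Constraints

Consider the feasible problem

$$
\min_{x\in\mathbb R^d}F(x)\quad\text{s.t.}\quad B_jx=b_j,\quad j=1,\dots,m. \tag{2}
$$

Let $x^*$ be its solution and $x^\circ$ any feasible point. Let $P_j$ be the orthogonal projector onto $\ker B_1\cap\dots\cap\ker B_j$, with $P_0=I$.

### 2.1. Assumptions and Algorithm Class

**Assumption 2.1.** $F$ is $L$-smooth and $\mu$-strongly convex, and $\kappa_f=L/\mu\ge4$.

**Assumption 2.2.** For given numbers $\kappa_j>1$, we have $\|B_j\|\le1$, and all positive singular values of $B_jP_{j-1}$ are at least $\kappa_j^{-1/2}$.

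Thus $\kappa_1$ bounds an ordinary condition number. The later $\kappa_j$ play the role of the projected condition number of Yarmoshik et al. (2026). We also write $\kappa_{m+1}=\kappa_f$ and $\bar\kappa=\kappa_1\cdots\kappa_{m+1}$. A point $x$ is an *$\varepsilon$-solution* if

$$
\|x-x^*\|^2\le\varepsilon R^2,\qquad R^2=\|x^*\|^2+\frac{\|\nabla F(x^*)\|^2}{\mu L}.
$$

**Definition 2.3.** A *span algorithm* keeps a subspace $\mathcal M$, initially $\{0\}$, and works in rounds. In each round it queries finitely many points $x\in\mathcal M$ and adds the answers to the span.

- In a round of type $j\le m$, the answers are $B_j^\top(B_jx-b_j)$.
- In a round of type $m+1$, the answers are $\nabla F(x)$.

The output belongs to $\mathcal M$. The round types, queries and output are deterministic functions of the parameters and of earlier answers.

Our methods make only one query per round.

### 2.2. A Single-Loop Method

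Suppose that the feasible set is $x^\circ+\ker K$, where $K$ is symmetric positive semidefinite and $K(y-x^\circ)$ can be computed. For $m=1$ one may take $K=B_1^\top B_1$. Put $\tau_0=1/(2-\kappa_f^{-1/2})$. The two terms in (1) are equal at $\tau=\tau_0$.

**Theorem 2.4 (new, Appendix A).** *Let Assumption 2.1 hold, and let the positive eigenvalues of $K$ lie in $[\tau^2,1]$, where $0<\tau\le1$. Run Algorithm 1 with parameter $\min\{\tau,\tau_0\}$. Then, for all $N$,*

$$
\|x^N-x^*\|\le\frac{3R}{1-\varrho(\tau)}\,\varrho(\tau)^N .
$$

**Algorithm 1** (parameter $0<\tau\le\tau_0$; here $\kappa=\kappa_f$). Set $x^0=z^{-1}=z^{-2}=0$ and

$$
\rho=\frac{\sqrt\kappa-\tau}{\sqrt\kappa+\tau},\qquad \nu=\tau\sqrt\kappa,\qquad \beta=\max\{0,1-1/\nu\},\qquad \beta'=\max\{0,1-\nu\},
$$

$$
\eta=\frac{2(\kappa-1)}{\kappa-\tau^2},\qquad \gamma=\frac{(1-\beta)(\kappa+\nu)}{\kappa-1}.
$$

For $k=0,\dots,N-1$, with the convention $(p^{-1},q^{-1})=(p^0,q^0)$, compute

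$$
\begin{aligned}
q^k&=\frac{\nabla F(x^k)-\mu x^k}{L-\mu},\qquad p^k=x^k-q^k,\\
e^k&=(p^k-\beta p^{k-1})-(q^k-\beta' q^{k-1}),\\
y^k&=\gamma^{-1}\Big(e^k-\tfrac{\kappa+1}{\kappa-1}\rho z^{k-1}+\rho^2z^{k-2}\Big),\\
z^k&=z^{k-1}+\rho^2(z^{k-1}-z^{k-2})+\eta\gamma K(y^k-x^\circ),\\
x^{k+1}&=\beta p^k+\beta' q^k+\rho\,(e^k-z^k+\rho^2z^{k-2}).
\end{aligned}
$$

### 2.3. Chebyshev Acceleration

Yarmoshik et al. (2026) combine constraints by stacking scaled matrices. We compose them instead, which gives exactly the product of the condition number bounds.

**Lemma 2.5 (Appendix B).** *Let Assumption 2.2 hold, and let $s_1,\dots,s_m$ be positive integers. Define*

$$
t_1=s_1\operatorname{artanh}\kappa_1^{-1/2},\qquad t_j=s_j\psi_{\kappa_j}(t_{j-1}).
$$

*There is a positive semidefinite $K$ with kernel $\operatorname{Im}P_m$ and positive eigenvalues in $[\tanh^2t_m,1]$. Computing $K(y-x^\circ)$ takes $s_1\cdots s_m$ rounds of type 1 and $(s_j+1)s_{j+1}\cdots s_m$ rounds of each type $j=2,\dots,m$.*

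### 2.4. Lower Bounds and Optimality

**Theorem 2.6 (part 1 new, Appendix C).** *Consider a span algorithm that makes at most $N_j$ rounds of type $j$, for $j=1,\dots,m+1$. Set*

$$
\Theta_1=(N_1+1)\operatorname{artanh}\kappa_1^{-1/2},\qquad n_j=1+\sum_{i\ge j}N_i,\qquad \Theta_j=n_j\,\psi_{\kappa_j}\!\Big(\frac{\Theta_{j-1}}{n_j}\Big)\quad(j\ge2).
$$

*Each of the following bounds on its output $x$ holds on some instance that satisfies Assumptions 2.1 and 2.2 and has $R>0$.*

1. *$\|x-x^*\|^2\ge R^2e^{-4\Theta_{m+1}}/(10\bar\kappa)$. The objective of this instance is quadratic.*
2. *(Drori and Taylor, 2022.) $\|x-x^*\|\ge R\,(1-\kappa_f^{-1/2})^{N_{m+1}}$.*

**Corollary 2.7 (new).** *Let $m=1$, $\kappa_B=\kappa_1$ and $r\in\mathbb N$. Let $\mathcal E_N$ be the minimax value of $\|x-x^*\|/R$ over span algorithms with at most $N$ gradient rounds and $rN$ matrix rounds. Then $\lim_N\mathcal E_N^{1/N}$ equals (1).*

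*Proof.* The upper bound follows from Theorem 2.4 and Lemma 2.5 with $s_1=r$. For the lower bound, apply both parts of Theorem 2.6. We have $\Theta_2\le(N+1)\psi_{\kappa_f}(t_1)$, and $e^{-2\psi_{\kappa_f}(t_1)}$ is the second term in (1). ∎

For several levels, rounding affects the finite bounds, so we pass to a limit. Give the oracles the budgets

$$
N_j=\big\lfloor\alpha_j\sqrt{\kappa_j\cdots\kappa_{m+1}}\ \Lambda\big\rfloor,\qquad j=1,\dots,m+1.
$$

**Definition 2.8.** Positive constants $(\alpha_j)$ are *sufficient* if, for all large enough condition numbers and then all small enough $\varepsilon$, some algorithm within these budgets finds an $\varepsilon$-solution of every instance. They are *insufficient* if, under the same quantifiers, no algorithm does.

**Theorem 2.9 (new, Appendix D).** *Let $h_1=\alpha_1$ and $h_j=\Gamma_{\alpha_j}(h_{j-1})$. The constants are sufficient if $\alpha_{m+1}>2$ and $h_{m+1}>1$. They are insufficient if $\alpha_{m+1}<2$ or $h_{m+1}<1$.*

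Taken alone, each matrix oracle has threshold 1 and the gradient oracle has threshold 2. These values cannot be approached together. For example, when $m=1$ and $\alpha_2\downarrow2$, the threshold for $\alpha_1$ tends to $\ln3$.

## 3. Optimal Constants for Decentralized Problems

### 3.1. Notation and Assumptions

Each $f_i$ satisfies Assumption 2.1. The gossip matrix $W$ is symmetric positive semidefinite, is supported on the network, and has kernel $\operatorname{span}\{\mathbf 1\}$. We write $\mathbf W=W\otimes I$.

Scale each family of matrices so that $W$, $A_i$, $C_i$ and $\widetilde C_i$ have norm at most 1. We assume that the positive eigenvalues of

$$
W,\qquad C_i^\top C_i,\qquad \frac1n\sum_iA_iP_{\ker C_i}A_i^\top,\qquad \frac1n\sum_i\widetilde C_i^\top\widetilde C_i
$$

are at least $1/\kappa_W$, $1/\kappa_C$, $1/\tilde\kappa$ and $1/\hat\kappa$, respectively, where all four parameters exceed 1. Here $P_{\ker C_i}$ projects onto $\ker C_i$. The last two parameters bound $\widetilde\kappa_{AC}$ and $\hat\kappa_{\widetilde C^\top}$ of Yarmoshik et al. (2026).

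### 3.2. Shared Variable Constraints

Suppose that only $\tilde x$ is present. With one copy of $\tilde x$ per node, the problem has the form (2), with

$$
B_1=\mathbf W^{1/2},\qquad B_2=\operatorname{diag}(\widetilde C_i),\qquad \kappa_1=\kappa_W,\qquad\kappa_2=\hat\kappa .
$$

Consensus optimization is the case $m=1$. A *gossip algorithm* is a span algorithm on these stacked vectors, so it communicates by multiplying by $\mathbf W$. The upper bounds apply directly. The next theorem shows that the block structure of the problem permits no improvement.

**Theorem 3.1 (new, Appendix E.1).** *For gossip algorithms, Theorems 2.6 and 2.9 hold within the class of consensus problems ($m=1$), and within the class of shared-variable problems ($m=2$, $\hat\kappa\ge2$). Corollary 2.7 holds for consensus problems. The worst case includes the choice of the network and of $W$.*

In particular, the optimal rate of consensus optimization with one gossip step per gradient is

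$$
\max\left\{1-\frac1{\sqrt{\kappa_f}},\ \frac{\sqrt{\kappa_f\kappa_W}-1}{\sqrt{\kappa_f\kappa_W}+1}\right\}.
$$

It equals the centralized rate whenever $\kappa_W\le(2-\kappa_f^{-1/2})^2$.

### 3.3. Coupled and Local Constraints

Suppose now that only the $x_i$ are present. A gossip algorithm keeps spans of stacked primal vectors and stacked multipliers, and pays for multiplications by $\mathbf W$. In this subsection all blockwise gradients and matrix products are free. So are the right-hand sides and the local solves

$$
x_i(y)=\arg\min\{f_i(x)-\langle y,A_ix\rangle:\ C_ix=c_i\}.
$$

We add $\sum_i\|A_ix_i^*-b_i\|^2$ to $R^2$.

**Theorem 3.2 (new, Appendix E.2).** *In this model, a budget of $\alpha_W\sqrt{\kappa_f\tilde\kappa\kappa_W}\,\Lambda$ communications is sufficient for $\alpha_W>1$ and insufficient for $\alpha_W<1$.*

### 3.4. Mixed Constraints

Finally, consider (P) with free communication, so that exact sums are available. Every node may use the span of all vectors computed in the network. A matrix round consists of parallel multiplications by one family of matrices and then by their transposes. Accuracy is measured in the variable $(x_1,\dots,x_n,\sqrt n\,\tilde x)$.

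**Theorem 3.3 (new, Appendix E.3).** *On every connected network, the four budgets in the last row of Table 1 are sufficient if*

$$
\alpha_f>2\qquad\text{and}\qquad \Gamma_{\alpha_f}\big(\min\{\Gamma_{\alpha_A}(\alpha_C),\ \alpha_{\widetilde C}\}\big)>1 .
$$

*They are insufficient if either inequality is strictly reversed.*

## 4. Extension to Many Levels of Constraints

With two levels, optimizing all oracles together costs a small constant factor. This factor grows without bound with the number of levels.

**Corollary 4.1 (new, Appendix D).** *For problem (2), the constants $(\alpha_j)$ are insufficient if $\sum_j\alpha_j^{-2}>3/2$. They are sufficient if $\sum_j\alpha_j^{-2}<1$ and $\alpha_{m+1}>2$.*

So every sufficient tuple has $\max_j\alpha_j\ge\sqrt{2(m+1)/3}$, although each oracle alone has threshold at most 2. Conversely, any common value above $\max\{2,\sqrt{m+1}\}$ is sufficient.

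## 5. Conclusion

In the models above, nested Chebyshev iterations give the best possible leading constants, once the constraints are composed multiplicatively and Algorithm 1 is the outer method. The remaining trade-off between oracles cannot be removed by reordering calls or by keeping more vectors.

Three questions are not settled here. With coupled constraints, we do not determine the joint trade-off between communication and local oracles. We also do not determine the communication constant for the full problem (P). Finally, our communication lower bounds concern gossip algorithms and use a dense weighted network whose size grows with the budget. Algorithms that use individual edges freely, as allowed in the lower bounds of Yarmoshik et al. (2026), may have smaller constants.

## A. Proof of Theorem 2.4

We may assume $\tau\le\tau_0$, so that $\rho=\varrho(\tau)\ge1/2$. Write $\kappa=\kappa_f$. The parameters satisfy

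$$
\beta\beta'=0,\qquad 1-\beta'=\nu(1-\beta),\qquad (1+\rho)\nu=(1-\rho)\kappa,\qquad 1-\rho^2=\frac{4\nu}{(\sqrt\kappa+\tau)^2}.
$$

Since $\kappa\ge4$, we have $1-\rho^2\le\nu$. The condition $\tau\le\tau_0$ says that $2\nu\le\sqrt\kappa+\tau$, so also $1-\rho^2\le1/\nu$. Hence $\beta,\beta'\le\rho^2$.

### A.1. The fixed point

Let $g^*=\nabla F(x^*)\in\operatorname{Im}K$. Define $p^*,q^*$ from $x^*$ as in the algorithm, so that $p^*+\kappa q^*=g^*/\mu$. Put

$$
e^*=(1-\beta)(p^*-\nu q^*),\qquad z^*=-\frac{(1-\beta)g^*}{\mu\rho(1+\rho)}\in\operatorname{Im}K .
$$

Using $\big(\frac{\kappa+1}{\kappa-1}-\rho\big)/(1+\rho)=\frac{\nu+1}{\kappa-1}$, the formula for $y$ gives

$$
\gamma y^*=(1-\beta)\Big[p^*-\nu q^*+\frac{\nu+1}{\kappa-1}(p^*+\kappa q^*)\Big]=\gamma x^*.
$$

Thus $K(y^*-x^\circ)=0$. Moreover,

$$
\rho\big(e^*-(1-\rho^2)z^*\big)=(1-\beta)(p^*+\nu q^*)=x^*-\beta p^*-\beta'q^*.
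$$

So the starred vectors form a fixed point.

From now on, a subscript denotes the deviation from this fixed point: $x_k=x^k-x^*$, $p_k=p^k-p^*$, and so on. All $z_k$ lie in $\operatorname{Im}K$. Define

$$
u_k=p_k-\beta p_{k-1},\qquad v_k=q_k-\beta'q_{k-1},\qquad o_k=u_k+v_k,\qquad d_k=z_k-\rho^2z_{k-2}.
$$

Then $e_k=u_k-v_k$, and

$$
\|e_k\|^2=\|o_k\|^2-4\langle u_k,v_k\rangle,\qquad o_{k+1}=\rho(e_k-d_k). \tag{3}
$$

### A.2. The objective

The function

$$
h(x)=\frac{F(x^*+x)-F(x^*)-\langle g^*,x\rangle-\frac\mu2\|x\|^2}{L-\mu}
$$

is convex and 1-smooth, with $h(0)=0$, $\nabla h(0)=0$ and $\nabla h(x_k)=q_k$. By Nesterov (2004, Theorem 2.1.5),

$$
h(x')\ge h(x)+\langle\nabla h(x),x'-x\rangle+\tfrac12\|\nabla h(x')-\nabla h(x)\|^2 .
$$

Put $\phi_k=h(x_k)-\frac12\|q_k\|^2$. Applying this inequality to pairs among $0,x_k,x_{k-1}$ gives

$$
0\le\phi_k\le\langle q_k,p_k\rangle,\qquad \phi_k-\phi_{k-1}\le\langle q_k,p_k-p_{k-1}\rangle .
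$$

If $\beta'=0$, combine the two upper bounds with weights $1-\beta$ and $\beta$. Since $\beta\le\rho^2$, we get

$$
\langle u_k,v_k\rangle\ge\phi_k-\rho^2\phi_{k-1}. \tag{4}
$$

If $\beta'>0$, then $\beta=0$. In that case define $\phi_k$ from the convex 1-smooth function $\frac12\|x\|^2-h(x)$. This exchanges $p$ and $q$, and (4) holds again.

### A.3. The constraint

Let $D$ be the scaled shift $(Dz)_k=\rho z_{k-1}$. Since $\rho+\rho^{-1}=2(\kappa+\tau^2)/(\kappa-\tau^2)$, the update of $z$ reads

$$
\frac{\kappa(1-D)^2-\tau^2(1+D)^2}{\kappa-1}\,z=2K\Big(e-\frac{\kappa+1}{\kappa-1}Dz+D^2z\Big).
$$

Apply $K^+$ and use $d=(1-D^2)z$. The result is

$$
2K^+Ke-d=S_+(1+D)^2z+S_-(1-D)^2z,
$$

where

$$
S_+=\frac{I-\tau^2K^+}{\kappa-1},\qquad S_-=\frac{\kappa(K^+-I)}{\kappa-1}.
$$

Both matrices are positive semidefinite on $\operatorname{Im}K$. Let $z^\pm=(1\pm D)z$, so that $(1\pm D)^2z=(1\pm D)z^\pm$ and $d=(1\mp D)z^\pm$. Taking the inner product with $d_k$ gives

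$$
\|e_k\|^2-\|e_k-d_k\|^2=E_k-\rho^2E_{k-1}, \tag{5}
$$

where $E_k=\langle z_k^+,S_+z_k^+\rangle+\langle z_k^-,S_-z_k^-\rangle\ge0$.

### A.4. Convergence

By (3), (4) and (5), the quantity

$$
\Psi_k=\rho^{-2}\|o_k\|^2+E_{k-1}+4\phi_{k-1}
$$

satisfies $\Psi_{k+1}\le\rho^2\Psi_k$.

Since $\langle p_k,q_k\rangle\ge0$ and $p_k+q_k=x_k$, both $\|p_k\|$ and $\|q_k\|$ are at most $\|x_k\|$. Likewise $\|o_0\|\le\|x^*\|$ and $4\phi_{-1}=4\phi_0\le\|x^*\|^2$. Next, $S_++(\tau^2/\kappa)S_-=\frac{1-\tau^2}{\kappa-1}I$, so

$$
E_{-1}\le\frac{\|g^*\|^2}{\rho^2\mu^2(\kappa-1)}\le\frac{16}{3}\frac{\|g^*\|^2}{\mu L}.
$$

Therefore $\Psi_0\le6R^2$ and $\|o_k\|\le3R\rho^k$. Finally, $x_k=o_k+\beta p_{k-1}+\beta'q_{k-1}$ gives

$$
\|x_k\|\le3R\rho^k+\rho^2\|x_{k-1}\|,
$$

and the theorem follows by induction. ∎

## B. Proof of Lemma 2.5

Let $T_s$ be the Chebyshev polynomial of degree $s$, and put

$$
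\pi_{s,\theta}(g)=\frac{T_s(\sqrt g\cosh\theta)^2}{\cosh^2(s\theta)}.
$$

This is a polynomial of degree $s$ in $g$. It equals 1 at $g=1$ and maps $[0,\operatorname{sech}^2\theta]$ into $[0,\operatorname{sech}^2(s\theta)]$.

Let $X_j=I-B_j^\top B_j$, so that $0\preceq X_j\preceq I$. We construct symmetric matrices $Y_j$ that equal the identity on $\operatorname{Im}P_j$ and have spectrum in $[0,\operatorname{sech}^2t_j]$ on its orthogonal complement. For $j=1$, take $Y_1=\pi_{s_1,\theta}(X_1)$ with $\tanh\theta=\kappa_1^{-1/2}$.

For $j\ge2$, let $\tau=\tanh t_{j-1}$ and $G=X_j^{1/2}Y_{j-1}X_j^{1/2}$. Then $G$ is the identity on $\operatorname{Im}P_j$, and

$$
Y_{j-1}\preceq(1-\tau^2)I+\tau^2P_{j-1}.
$$

For the projector $\Delta=P_{j-1}-P_j$, Assumption 2.2 gives

$$
\|X_j^{1/2}\Delta X_j^{1/2}\|=\|\Delta X_j\Delta\|\le1-1/\kappa_j .
$$

So on $\ker P_j$ the spectrum of $G$ lies in $[0,1-\tau^2/\kappa_j]=[0,\operatorname{sech}^2\theta]$, where $\theta=\psi_{\kappa_j}(t_{j-1})$. We may therefore take

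$$
Y_j=X_j^{1/2}\pi_{s_j,\theta}(G)X_j^{1/2}=\pi_{s_j,\theta}(X_jY_{j-1})X_j .
$$

Applying $Y_j$ takes $s_j+1$ applications of $X_j$ and $s_j$ of $Y_{j-1}$. Set $K=I-Y_m$.

The point $x^\circ$ need not be known. The map $y\mapsto x^\circ+X_j(y-x^\circ)$ equals $y\mapsto y-B_j^\top(B_jy-b_j)$. Because $\pi_{s,\theta}(1)=1$, the map $y\mapsto x^\circ+Y_m(y-x^\circ)$ is built from these maps by compositions and affine combinations. ∎

## C. Proof of the Lower Bounds (Theorem 2.6)

For part 1 we take $\mu=1$ and $b_j=0$. We use the identity

$$
\begin{aligned}
Q_\theta(a,b)&:=\tanh\theta\,(a+b)^2+\coth\theta\,(a-b)^2\\
&=\min\Big\{\int_0^\theta(\dot u^2+4u^2):\ u(0)=a,\ u(\theta)=b\Big\},
\end{aligned} \tag{6}
$$

which follows by solving $\ddot u=4u$. It implies

$$
\min_cQ_\theta(a,c)+Q_{\theta'}(c,b)=Q_{\theta+\theta'}(a,b). \tag{7}
$$

Directly from the definition,

$$
Q_\theta(a,b)+(\kappa-1)\coth\theta\,(a-b)^2=\sqrt\kappa\,Q_{\psi_\kappa(\theta)}(a,b). \tag{8}
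$$

The factor $\sqrt\kappa$ in (8) does not depend on $\theta$. This is what allows pieces of different lengths to be joined again by (7).

### C.1. The first matrix

Let $\sigma=\kappa_1^{-1/2}$ and $T=N_1+\lceil\sqrt{\bar\kappa}\rceil$. For $t=0,\dots,T$, *link* $t$ consists of two coordinates $x_t',x_t''$. Its left and right *end values* are

$$
u_t^-=\tfrac12(x_t'+\sigma x_t''),\qquad u_t^+=\tfrac12(x_t'-\sigma x_t'').
$$

We also reserve a spare coordinate $\xi_{j,t}$ for each $2\le j\le m$ and each $t$. Let $\mathcal X_t$ be the span of all coordinates with link index at most $t$.

The rows of $B_1$ are $u_t^--u_{t-1}^+$, for $t=1,\dots,T$. With $y_0=y_{T+1}=0$,

$$
\|B_1^\top y\|^2=\sigma^2\|y\|^2+\frac{1-\sigma^2}4\sum_{t=0}^T(y_t-y_{t+1})^2 . \tag{9}
$$

So the positive singular values of $B_1$ lie in $[\sigma,1]$. Also $B_1^\top B_1\mathcal X_t\subseteq\mathcal X_{t+1}$.

### C.2. The other matrices and the objective

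Fix for now the sequence of round types. The *position* of a round is the number of type-1 rounds before it. For $j\ge2$, make a level-$j$ cut after link $t$ if a round of type at least $j$ has position $t$, or if $t\ge N_1$.

These cuts divide the links into intervals, called *level-$j$ cells*. Level-1 cells are single links. Each cell of level $j\ge2$ is a union of cells of level $j-1$. At most $n_j$ level-$j$ cells cover the links $0,\dots,N_1$. The end values $u^-,u^+$ of a cell are the left value of its first link and the right value of its last link.

Put $\zeta_j=\sqrt{\kappa_1\cdots\kappa_j}$. To each cell $J$ of level $j\le m$ we assign a set of coordinates, a subspace $Z_J$ on them, and a *length* $\theta_J$, such that

$$
\min\{\|x\|^2:\ x\in Z_J,\ u^-=a,\ u^+=b\}=\zeta_jQ_{\theta_J}(a,b). \tag{10}
$$

For a link, $Z_J=\mathbb R^2$ and $\theta_J=\operatorname{artanh}\sigma$.

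Now let $J$ have level $j$ with $2\le j\le m+1$, and let $\theta$ be the total length of its level-$(j-1)$ subcells. Let $Z'$ consist of the vectors that lie in the subspace of each such subcell and have matching adjacent end values. By (7), the minimum of $\|x\|^2$ on $Z'$ with given end values is $\zeta_{j-1}Q_\theta$. Hence there is $v_J\in Z'$ with $\|v_J\|\le1$ and

$$
\langle v_J,x\rangle=\sqrt{\zeta_{j-1}\coth\theta}\,(u^--u^+)\qquad(x\in Z').
$$

Set $\theta_J=\psi_{\kappa_j}(\theta)$. By (8),

$$
\min\{\|x\|^2+(\kappa_j-1)\langle v_J,x\rangle^2:\ x\in Z',\ u^-=a,\ u^+=b\}=\zeta_jQ_{\theta_J}(a,b). \tag{11}
$$

**Constraint levels ($j\le m$).** Let $t$ be the last link of $J$. Give $J$ the coordinates of its subcells together with $\xi_{j,t}$, and give $B_j$ the row

$$
\kappa_j^{-1/2}\big(\xi_{j,t}-\sqrt{\kappa_j-1}\,\langle v_J,x\rangle\big).
$$

Let $Z_J$ be the kernel of this row in $Z'\times\mathbb R$. Then (11) gives (10).

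The rows of $B_j$ have disjoint supports and norms at most 1, so $\|B_j\|\le1$. The coordinates $\xi_{j,t}$ do not occur in earlier constraints, so $B_jP_{j-1}B_j^\top\succeq I/\kappa_j$. Thus Assumption 2.2 holds.

**Objective ($j=m+1$).** Summing over the top-level cells, define

$$
H=I+(\kappa_f-1)\sum_Jv_Jv_J^\top,\qquad F(x)=\tfrac12\langle x,Hx\rangle-u_0^-(x).
$$

Then $I\preceq H\preceq\kappa_fI$.

### C.3. Bounding accuracy

A round of type $j\ge2$ at position $t$ preserves $\mathcal X_t$, because every level-$j$ cell has either all or none of its coordinates in $\mathcal X_t$. By induction, $\mathcal M\subseteq\mathcal X_t$ at position $t$. Hence the output lies in $\mathcal X_{N_1}$.

The answers in such a round involve only cells of level at most $j$ that end at or before $t$. These cells are determined by the round types chosen so far, and $B_1$ does not depend on the cuts. We can therefore make the cuts while the algorithm runs, and the final instance agrees with all answers. This covers adaptive choices of round types.

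Let $\Theta$ be the total length of the top-level cells covering links $0,\dots,N_1$. Apply Jensen's inequality at each level, adding cells of length zero if there are fewer than $n_j$. This gives $\Theta\le\Theta_{m+1}$. Each remaining top-level cell has length $\operatorname{artanh}\bar\kappa^{-1/2}$, so their total length $\Theta'$ is at least 1.

Put $\zeta=\sqrt{\bar\kappa}$. By (6) and (11), minimizing $F$ over the feasible set amounts to minimizing

$$
\frac\zeta2\int_0^{\Theta+\Theta'}(\dot u^2+4u^2)-u(0),
$$

where each top-level cell corresponds to an interval of its length. The minimizer is $u(s)=c\cosh\big(2(\Theta+\Theta'-s)\big)$ with $c>0$. Consequently

$$
E:=\langle x^*,Hx^*\rangle=\zeta c^2\sinh\big(4(\Theta+\Theta')\big).
$$

The cells after link $N_1$ contribute $\zeta c^2\sinh(4\Theta')\ge\frac12e^{-4\Theta}E$ to this quantity. The output $x$ vanishes on these cells, so

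$$
\|x-x^*\|^2\ge\frac{e^{-4\Theta}E}{2\kappa_f}.
$$

It remains to compare $E$ with $R^2$. Optimality gives $E=u(0)$, while the formula for $E$ gives $E\le2\zeta u(0)^2$. Thus $E\ge1/(2\zeta)$. The functional $u_0^-$ has squared norm at most $1/2\le\zeta E$, and $\|Hx^*\|^2\le\kappa_fE$. Hence $R^2\le(3+2\zeta/\kappa_f)E$, and

$$
\|x-x^*\|^2\ge\frac{e^{-4\Theta}R^2}{6\kappa_f+4\zeta}\ge\frac{e^{-4\Theta}R^2}{10\bar\kappa}. \tag{12}
$$

This proves part 1.

### C.4. The gradient bound

We give a short form of the construction of Drori and Taylor (2022), to show that it allows many queries per round. Take $B_j=0$, $N=N_{m+1}$, $s=\kappa_f^{-1/2}$ and $\delta=1-s$. Let $e_0,\dots,e_N$ be the coordinate vectors of $\mathbb R^{N+1}$.

Choose $x^*$ whose tails $a_j=\sum_{i\ge j}x_i^*e_i$ have norms $\delta^j$. Set $w_j=s^2a_j-sx_j^*e_j$ for $j<N$, and $w_N=0$. With $\mathcal W=\operatorname{conv}\{w_0,\dots,w_N\}$, define

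$$
F(x)=\frac{s^2}2\|x-x^*\|^2+\max_{w\in\mathcal W}\Big(\langle w,x-x^*\rangle-\frac{\|w\|^2}{2(1-s^2)}\Big).
$$

This function is 1-smooth and $s^2$-strongly convex. Its gradient is $s^2(x-x^*)$ plus the projection of $v=(1-s^2)(x-x^*)$ onto $\mathcal W$. In particular, $x^*$ is its minimizer and $R=1$.

Suppose $x$ vanishes on coordinates $k,\dots,N$, where $k<N$. Let $w=\sum_{i\le k}\lambda_iw_i$ be the projection of $v$ onto $\operatorname{conv}\{w_0,\dots,w_k\}$. On coordinates $k,\dots,N$ we have $v-w=-a_k+\lambda_ksx_k^*e_k$. Therefore, for $j>k$,

$$
\langle v-w,w_j\rangle\le s^2\delta^{2k+3}\le s^2\delta^{2k+1}\big(1-\lambda_k(1-\delta^2)\big)=\langle v-w,w_k\rangle\le\langle v-w,w\rangle .
$$

So $w$ is also the projection onto $\mathcal W$, and $\nabla F(x)$ vanishes on all coordinates after $k$. After $N$ gradient rounds, the last coordinate is still zero. The error is thus at least $\delta^N$. ∎

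## D. Proofs of Theorem 2.9 and Corollary 4.1

Below, $o(1)$ refers to large condition numbers followed by small $\varepsilon$. Uniformly in $t>0$, we have $\psi_\kappa(t)=(1+o(1))\tanh t/\sqrt\kappa$. Put $\omega=\min\{h_{m+1},\alpha_{m+1}/2\}$.

**The upper bound.** In Lemma 2.5 choose $s_j=\lfloor\alpha_j\sqrt{\kappa_j}/\alpha_{j+1}\rfloor-1$. Then $N_{m+1}$ iterations of Algorithm 1 respect all budgets. By induction, $t_j=h_j/\alpha_{j+1}+o(1)$. Thus

$$
-\ln\varrho(\tanh t_m)=\frac{2\min\{\tanh t_m,1/2\}+o(1)}{\sqrt{\kappa_f}}=\frac{2\omega+o(1)}{\alpha_{m+1}\sqrt{\kappa_f}} .
$$

Theorem 2.4 bounds the squared relative error by $\varepsilon^{\omega+o(1)}$.

**The lower bound.** In Theorem 2.6, $n_j=(1+o(1))N_j$. By induction,

$$
\Theta_j=(h_j+o(1))\sqrt{\kappa_{j+1}\cdots\kappa_{m+1}}\,\Lambda .
$$

The two parts of that theorem give worst-case squared relative error at least $\varepsilon^{\omega+o(1)}$. Comparing $\omega$ with 1 proves Theorem 2.9. ∎

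**The corollary.** For $t>0$ we have $t^{-2}+\frac23\le\coth^2t\le t^{-2}+1$. The upper bound follows from $\sinh t\ge t$. The lower bound follows from

$$
\frac1{\sinh^2t}=\frac1{t^2}+2\sum_{k\ge1}\frac{t^2-\pi^2k^2}{(t^2+\pi^2k^2)^2}\ge\frac1{t^2}-\frac13 .
$$

Hence $\frac23\alpha_j^{-2}\le h_j^{-2}-h_{j-1}^{-2}\le\alpha_j^{-2}$. Summing over $j$ gives

$$
\tfrac23\sum_j\alpha_j^{-2}\le h_{m+1}^{-2}\le\sum_j\alpha_j^{-2},
$$

and Theorem 2.9 applies. ∎

## E. Proofs for Section 3

### E.1. Proof of Theorem 3.1

Only the lower bounds need proof. For part 2 of Theorem 2.6, give every node the function of Appendix C.4. For part 1, we embed the instance of Appendices C.1–C.3 in a network.

**Example graph.** Let $n=2(T+1)$. By (9), the positive eigenvalues of $M=B_1^\top B_1$ are

$$
\lambda_l=\sigma^2+(1-\sigma^2)\sin^2(\pi l/n),\qquad l=1,\dots,T .
$$

Let $w_l$ be corresponding orthonormal eigenvectors. With $L_{\rm cyc}$ the Laplacian of the $n$-cycle, take the weighted Laplacian

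$$
W=\sigma^2\Big(I-\frac1n\mathbf 1\mathbf 1^\top\Big)+\frac{1-\sigma^2}4L_{\rm cyc}.
$$

Its positive eigenvalues lie in $[\sigma^2,1]$. Both coordinates of $\chi_l(i)=(\cos\frac{2\pi li}n,\sin\frac{2\pi li}n)$, as functions of $i$, are eigenvectors of $W$ with eigenvalue $\lambda_l$.

Define isometries into $\ker M\oplus(\mathbb R^2)^T$ by

$$
V_ix=\big(P_1x,\ \langle w_1,x\rangle\chi_1(i),\ \dots,\ \langle w_T,x\rangle\chi_T(i)\big).
$$

Then $V=\operatorname{col}(V_1,\dots,V_n)$ satisfies $\mathbf WV=VM$ and $V^\top V=nI$. It does not depend on the cuts.

**Example functions and matrices.** Set

$$
f_i(\tilde x)=F(V_i^\top\tilde x)+\tfrac12\|(I-V_iV_i^\top)\tilde x\|^2 .
$$

If $m=2$, also set $\widetilde C_i=\operatorname{col}(B_2V_i^\top,\ I-V_iV_i^\top)$ and $\tilde c_i=0$. With $X_2=I-B_2^\top B_2$, we have $\widetilde C_i^\top\widetilde C_i=I-V_iX_2V_i^\top\preceq I$. Orthogonality of the Fourier vectors gives

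$$
\frac1n\sum_i\widetilde C_i^\top\widetilde C_i=(P_1B_2^\top B_2P_1)|_{\ker M}\ \oplus\ \bigoplus_{l=1}^T\Big(1-\tfrac12\langle w_l,X_2w_l\rangle\Big)I_2 .
$$

Its positive eigenvalues are at least $\min\{1/\kappa_2,1/2\}=1/\hat\kappa$, as required.

**Bounding accuracy.** At a point $Vx$, each stacked oracle returns $V$ times the answer of the corresponding original oracle at $x$. So a gossip algorithm stays in $\operatorname{Im}V$ and simulates a span algorithm for the original instance. The same identities show that $Vx^*$ satisfies the optimality conditions of the network problem. Both the error and $R$ are multiplied by $\sqrt n$, so (12) is preserved. ∎

### E.2. Proof of Theorem 3.2

**The upper bound.** Write $\Pi_i=P_{\ker C_i}$ and $S=\frac1n\sum_iA_i\Pi_iA_i^\top$. The dual functions

$$
\varphi_i(y)=\max\{\langle y,A_ix-b_i\rangle-f_i(x):\ C_ix=c_i\}
$$

have gradients $A_ix_i(y)-b_i$. By conjugacy on $\ker C_i$, each $\varphi_i$ is $\mu^{-1}$-smooth, and $\varphi_i(y)-\frac1{2L}\|\Pi_iA_i^\top y\|^2$ is convex.

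Fix $0<\delta<1/2$. Apply Lemma 2.5 to $B_1=\mathbf W^{1/2}$ with degrees $\lceil\delta\sqrt{\kappa_W}\rceil$ and $\lceil\delta^2\sqrt{\kappa_W}\rceil$, and call the resulting matrices $K$ and $K'$. Define

$$
\Phi(\mathbf y)=\sum_i\varphi_i(y_i)+\frac\delta{2\mu}\langle\mathbf y,K'\mathbf y\rangle\qquad\text{on}\qquad\mathcal Y=\Big\{\mathbf y:\sum_iy_i\in\operatorname{Im}S\Big\}.
$$

Both $\nabla\Phi$ and $K$ take values in $\mathcal Y$, since $x_i(y_i)-x_i^*\in\ker C_i$. The function $\Phi$ is $(1+\delta)/\mu$-smooth.

Split $\mathbf y\in\mathcal Y$ into its consensus part $\bar{\mathbf y}$ and the orthogonal part $\mathbf y^\perp$. Young's inequality gives

$$
\sum_i\|\Pi_iA_i^\top y_i\|^2+\delta\kappa_f\langle\mathbf y,K'\mathbf y\rangle\ge\frac{1-\delta}{\tilde\kappa}\|\bar{\mathbf y}\|^2+\Big(\delta\kappa_f\tanh^2(\delta^2)-\frac1\delta\Big)\|\mathbf y^\perp\|^2 .
$$

So, for large $\kappa_f$, the function $\Phi$ is $(1-\delta)/(L\tilde\kappa)$-strongly convex on $\mathcal Y$.

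Run Algorithm 1 on $\min\{\Phi(\mathbf y):K\mathbf y=0\}$ with $\tau=\tanh\delta$. An iteration costs at most $(\delta+\delta^2)\sqrt{\kappa_W}+2$ communications. It multiplies the bound on the squared error by at most

$$
\exp\left(-4\tanh\delta\,\sqrt{\frac{1-\delta}{(1+\delta)\kappa_f\tilde\kappa}}\right).
$$

The solution is $\mathbf y^*=\mathbf 1\otimes y^*$, and it satisfies $x_i(y^*)=x_i^*$. Stationarity gives

$$
n\|y^*\|^2\le\tilde\kappa\sum_i\|\nabla f_i(x_i^*)\|^2,\qquad \nabla\Phi(\mathbf y^*)=\operatorname{col}(A_ix_i^*-b_i).
$$

The maps $x_i(\cdot)$ are $\mu^{-1}$-Lipschitz. Returning $x_i(y_i^N)$ therefore changes the relative error bound only by a factor that depends on the condition numbers. Taking $\delta$ small proves sufficiency for every $\alpha_W>1$.

**The lower bound.** Take the consensus instance of Appendix E.1 with objective condition number $\kappa_f\tilde\kappa$ and a cut after every link. Write its functions as $\frac12\langle y,G_iy\rangle-\langle b_i,y\rangle$, where $I\preceq G_i\preceq\kappa_f\tilde\kappa I$. Choose $a$ with $(\kappa_f\tilde\kappa)^a=\tilde\kappa$, and set

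$$
A_i=\frac{G_i^{a/2}}{\sqrt{\tilde\kappa}},\qquad f_i(x)=\frac{\langle x,G_i^{a-1}x\rangle}{2\tilde\kappa},\qquad C_i=0 .
$$

These data satisfy the assumptions, and their dual is the consensus instance. With $\mathbf G=\operatorname{diag}(G_i)$, the primal solution is $\sqrt{\tilde\kappa}\,\mathbf G^{1-a/2}\mathbf y^*$.

Every free operation applies a power of $\mathbf G$ or adds a multiple of $\operatorname{col}(b_i)$. It therefore preserves each subspace $V\mathcal X_t$. After $N_W$ communications, the output lies in $V\mathcal X_{N_W}$. Passing between the primal and dual instances changes errors and radii by factors that depend only on the condition numbers. By (12), up to such a factor, the squared relative error is at least

$$
\exp\big(-4(N_W+1)\operatorname{artanh}\big((\kappa_f\tilde\kappa\kappa_W)^{-1/2}\big)\big)=\varepsilon^{\alpha_W+o(1)} .\qquad∎
$$

### E.3. Proof of Theorem 3.3

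**The upper bound.** The objective satisfies Assumption 2.1 in the variable $(x_1,\dots,x_n,\sqrt n\,\tilde x)$. On the local variables, apply Lemma 2.5 with

$$
B_1=\operatorname{diag}(C_i),\qquad B_2=n^{-1/2}(A_1\ \cdots\ A_n),\qquad(\kappa_1,\kappa_2)=(\kappa_C,\tilde\kappa).
$$

On the shared variable, apply it with the single matrix $n^{-1/2}\operatorname{col}(\widetilde C_i)$ and parameter $\hat\kappa$. Choose the degrees as in Appendix D, and let $K$ be the direct sum of the two resulting matrices. Theorem 2.4 applies with

$$
\tau=\tanh\frac{\min\{\Gamma_{\alpha_A}(\alpha_C),\alpha_{\widetilde C}\}}{\alpha_f}+o(1),
$$

and the calculation in Appendix D proves sufficiency.

**The lower bound.** Take an instance from Theorem 2.6 and give every node the same data, with $f_i=F$.

- For $m=2$, use only local variables, with $C_i=B_1$ and $A_i=B_2$.
- For $m=1$, use only the shared variable, with $\widetilde C_i=B_1$.

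These data satisfy the assumptions of Section 3.1. By symmetry and uniqueness, every node's solution is $x^*$. The span of all nodes' vectors grows no faster than in Definition 2.3, so the support arguments of Appendix C apply to all nodes simultaneously. Appendix D then shows insufficiency in each of the cases $\alpha_f<2$, $\Gamma_{\alpha_f}(\Gamma_{\alpha_A}(\alpha_C))<1$ and $\Gamma_{\alpha_f}(\alpha_{\widetilde C})<1$. ∎
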